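# The Limiting Dirichlet Process Posterior for Aggregate Data in the Prohorov Metric Framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of a scalar parameter in $[-1,1]$ is to be recovered from $n$ noisy values of a population mean. We find the large sample limit, in total variation, of the entire posterior under a Dirichlet process prior. We assume a positive Hölder continuous true density, a base density that is a positive $C^1$ multiple of a beta density, a known noise variance, and a grading condition on the model. The last condition is verified for exponential growth and decay under regular sampling.

In the limit, about $m_n$ coordinates are normal and centered at the least squares estimate, and at most one further coordinate is informed by the data. The rest follow the conditioned prior. In the exponential model $m_n\sim\log n/(2\log\log n)$. It follows that posterior draws are locally lattices, at Prohorov distance $(\pi+o(1))/m_n$ from the truth. Credible balls about the posterior mean, of any level and without inflation, cover the truth with probability tending to one. For mixtures of unit variance normal distributions, with the same conditions on the truth and the prior, we obtain the exact contraction constants in the Prohorov and Wasserstein metrics.

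**Mathematics Subject Classification:** 62G20, 62G15, 34A55, 42C05.

**Key words:** aggregate data; Prohorov metric; Dirichlet process; Bernstein–von Mises theorem; canonical moments.

## 1 Motivation

Suppose that every member of a population obeys the same differential equation, each with its own value of a parameter $\theta\in\Theta=[-1,1]$. Let $y(t;\theta)$ be the output of one individual, continuous in $\theta$. If individuals cannot be followed, an experiment records only

$$V_i=v(t_i;P_0)+\mathcal E_i,\qquad v(t;P)=\int_\Theta y(t;\theta)\,dP(\theta),\qquad i=1,\dots,n,\tag{1.1}$$

where $P_0\in\mathcal P(\Theta)$ is the distribution of the parameter. Banks and Thompson [5] studied the minimizer $P_n$ of

$$J_n(P)=\sum_{i=1}^n\big(V_i-v(t_i;P)\big)^2 .$$

They proved that it exists and is consistent in the Prohorov metric

$$\rho(P,Q)=\inf\{\epsilon>0: Q(A)\le P(A^\epsilon)+\epsilon\text{ for all Borel }A\}.$$

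They left open how to attach a measure of confidence to the estimated distribution, and how least squares compares with Bayesian estimation. We treat the two questions together through the posterior

$$\Pi_n(dP)\propto\exp\big(-J_n(P)/2\sigma^2\big)\,\Pi(dP),\tag{1.2}$$

under the following assumptions.

**(A1)** The errors are independent and identically distributed, with mean zero and known variance $\sigma^2>0$. They need not be normal.

**(A2)** The prior $\Pi$ is the Dirichlet process with concentration $\kappa>0$ and base distribution $H$. The density of $H$ is $h(\theta)=(1-\theta)^a(1+\theta)^{a'}h_1(\theta)$, where $a,a'>-1$ and $h_1\in C^1(\Theta)$ is positive.

**(A3)** $P_0$ has a density $p_0$ that is positive and Hölder continuous on $\Theta$.

Consistency of least squares has been extended to parabolic models [2], and confidence bands have been computed for finite dimensional approximations [4]. For Dirichlet process mixtures, rates for the mixture density were found in [10]. Upper bounds on the contraction rate of the mixing measure go back to Nguyen [15]; see [1, 6] for recent work. Bernstein–von Mises theorems for a Euclidean parameter of such a mixture appear in [8], and coverage in a severely ill-posed problem is analyzed for Gaussian priors in [13]. We know of no earlier limit law for the whole posterior of a Dirichlet process mixing measure in a severely ill-posed problem.

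Our main result, Theorem 4.2, gives such a law under a grading condition (A4) on the model. Theorem 4.3 derives from it the local shape of posterior draws, their exact Prohorov error, and the coverage of credible balls. The main difficulty is that the prior lives on discrete measures, while the data determine moments. We overcome it with the beta ensembles of Killip and Nenciu [12], together with the result of Nakano, Trinh and Trinh [14] that their spectral measures become Dirichlet processes at high temperature.

Sections 2 and 3 prepare the tools, and Section 4 proves the main results. Section 5 verifies (A4) for exponential models. Section 6 treats normal mixtures. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on any index.

## 2 Canonical Moments

This section recalls known results, with references in place of proofs.

For $P\in\mathcal P(\Theta)$, let $F_P$ be its distribution function. Let $\nu_P$ be the even measure on the circle whose image under $\omega\mapsto\cos\omega$ is $P$. With $T_j$ the Chebyshev polynomials, put

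$$c_j(P)=\int T_j\,dP=\int\cos j\omega\,d\nu_P .$$

If $P$ has density $p$, then $d\nu_P=w\,d\omega/2\pi$ with $w(\omega)=\pi p(\cos\omega)|\sin\omega|$.

Let $\Phi_j$ be the monic orthogonal polynomials of $\nu_P$, and let $\Phi_j^*(z)=z^j\Phi_j(1/z)$. They and their normalized versions satisfy

$$\Phi_j=z\Phi_{j-1}-\alpha_j\Phi_{j-1}^*,\qquad \varphi_j=\Phi_j\prod_{i\le j}(1-\alpha_i^2)^{-1/2}.\tag{2.1}$$

We call $\alpha_1,\alpha_2,\dots$ the *canonical moments* of $P$. They are the Verblunsky coefficients of [16], indexed from one, and an affine image of the canonical moments of [7]. The sequence $\tau^k(P)=(\alpha_{k+1},\alpha_{k+2},\dots)$ is the *tail* after $k$.

**Theorem 2.1** ([7], [12, Section 2]). *Canonical moments identify the measures of infinite support with $(-1,1)^{\mathbb N}$. Measures with $N$ atoms, all in $(-1,1)$, correspond to sequences that end with $\alpha_{2N}=-1$. The moment $c_j$ is a polynomial in $\alpha_1,\dots,\alpha_j$, and is affine in $\alpha_j$ with slope $\prod_{i<j}(1-\alpha_i^2)$.*

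In particular, a tail is itself a measure. For $|z|<1$, define the Carathéodory function $\mathcal C$ and the Schur function $f$ of $P$ by

$$\mathcal C(z)=1+2\sum_{j\ge1}c_jz^j=\int\frac{1-z^2}{1-2\theta z+z^2}\,dP(\theta)=\frac{1+zf(z)}{1-zf(z)}.\tag{2.2}$$

Let $f_k$ be the Schur function of $\tau^k(P)$.

**Theorem 2.2** ([16, Sections 2.2, 3.2, 9.2]). *In the unit disc,*

$$|f_k|\le1,\qquad f_{k-1}=\frac{\alpha_k+zf_k}{1+\alpha_kzf_k},\qquad|\varphi_k|\le|\varphi_k^*|,\qquad|\varphi_k^*|^2\ge1-|z|^2 .$$

*If $P$ and $\tilde P$ share $\alpha_1,\dots,\alpha_k$, then*

$$|\mathcal C-\tilde{\mathcal C}|=\left|\frac{2z^{k+1}(f_k-\tilde f_k)}{(\varphi_k^*-z\varphi_kf_k)(\varphi_k^*-z\varphi_k\tilde f_k)}\right|\le\frac{2|z|^{k+1}|f_k-\tilde f_k|}{(1-|z|)^3}.\tag{2.3}$$

*With $A_k=zf_k\varphi_k/\varphi_k^*$, Khrushchev's formula holds:*

$$\operatorname{Re}\frac{1+A_k(z)}{1-A_k(z)}=\int\frac{1-|z|^2}{|e^{i\omega}-z|^2}\,|\varphi_k(e^{i\omega})|^2\,d\nu_P(\omega).\tag{2.4}$$

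**Theorem 2.3** (Szegő [16], Badkov [3]). *Suppose $P$ has a positive Hölder continuous density on $\Theta$. Then $\sum\alpha_j^2<\infty$. Moreover, $\varphi_k^*(e^{i\omega})$ converges locally uniformly on $(0,\pi)$ to a continuous function $1/D(\omega)$ with $|D|^2=w$.*

**Theorem 2.4** ([12, Theorem 2, Proposition 5.3]). *Let $P=\sum_{i\le N}w_i\delta_{x_i}$. Suppose the weights are Dirichlet$(\beta/2,\dots,\beta/2)$ and independent of the nodes, whose density is proportional to*

$$\prod_{i<j}|x_i-x_j|^\beta\prod_i(1-x_i)^a(1+x_i)^{a'}.$$

*Then $\alpha_1,\dots,\alpha_{2N-1}$ are independent. With $\kappa_j=\beta(2N-j)/4$, their densities are proportional to*

$$(1-x)^{\kappa_j-\beta/4+a}(1+x)^{\kappa_j-\beta/4+a'}\ \ (j\text{ odd}),\qquad(1-x)^{\kappa_j-\beta/2+a+a'+1}(1+x)^{\kappa_j-1}\ \ (j\text{ even}).$$

*The nodes are the eigenvalues of the symmetric tridiagonal matrix $\mathsf J(\alpha)$ given, with $\alpha_0=-1$, by*

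$$\begin{aligned}2\mathsf J_{ii}&=(1-\alpha_{2i-2})\alpha_{2i-1}-(1+\alpha_{2i-2})\alpha_{2i-3},\\ 4\mathsf J_{i,i+1}^2&=(1-\alpha_{2i-2})(1-\alpha_{2i-1}^2)(1+\alpha_{2i}).\end{aligned}\tag{2.5}$$

## 3 Some Preparatory Results

We first describe the prior in canonical moments. Let $q_j$ be the probability density on $(-1,1)$ proportional to $(1-x)^{\kappa+a}(1+x)^{\kappa+a'}$ for odd $j$, and to $(1-x)^{\kappa+a+a'+1}(1+x)^{\kappa-1}$ for even $j$.

**Theorem 3.1.** *Assume (A2). Under $\Pi$, the vector $(\alpha_1,\dots,\alpha_k)$ has density $\pi_k(x)=e^{W_k(x)}\prod_{j\le k}q_j(x_j)$. For some $\gamma\in(0,1)$ and all $k,l$,*

$$|W_k(x)-W_k(x')|\le C\sum_j|x_j-x_j'|^\gamma,\tag{3.1}$$

$$|W_{k+l}(x,u)-W_k(x)-W_l(u)|\le C\qquad\text{if }k\text{ is even}.\tag{3.2}$$

*Proof.* Let $U(x)=\int\log|x-u|\,dH(u)$ and $\mathcal V=2\kappa U-\log h_1$. We have $h\in L^s$ for some $s>1$. By M. Riesz's theorem on the Hilbert transform, $\mathcal V$ is absolutely continuous with $\mathcal V'\in L^s$. Let $\Pi_{N,\beta}$ be the law of Theorem 2.4, reweighted by

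$$\exp\Big(-\sum_i\mathcal V(x_i)\Big)=\exp\big(-\operatorname{tr}\mathcal V(\mathsf J)\big).$$

We claim that $\Pi_{N,\beta}\to\Pi$ weakly as $N\to\infty$ with $N\beta/2\to\kappa$. This is the limit found in [14]; we give the standard argument for our potential. Let $L_N$ be the empirical measure of the nodes. Their density relative to $H^{\otimes N}$ is proportional to $e^{N\mathcal G_N}$, where

$$\mathcal G_N=\frac\beta{2N}\sum_{i\ne j}\log|x_i-x_j|-2\kappa\int U\,dL_N+\kappa\int U\,dH .$$

The mean of $\mathcal G_N$ under $H^{\otimes N}$ tends to zero. By Jensen's inequality the normalizing constant is at least $e^{-o(N)}$. For fixed $M$ we also have $\mathcal G_N\le\kappa I_M(L_N)+o(1)$, where

$$I_M(\mu)=\iint\max(\log|x-u|,-M)\,d\mu\,d\mu-2\int U\,d\mu+\int U\,dH .$$

The continuous functions $I_M$ decrease to $\iint\log|x-u|\,d(\mu-H)\,d(\mu-H)$, which lies in $[-\infty,0)$ for $\mu\ne H$. By compactness, some $I_M$ has negative supremum outside any given neighborhood of $H$. Hence $L_N\to H$ in probability. Given the nodes, $P$ is a Dirichlet process with parameter $(N\beta/2)L_N$. The claim follows from the continuity of the Dirichlet process in its parameter [11, Chapter 4].

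Now change one $\alpha_j$ by an amount $\epsilon$, staying within $[-1,1]$. By (2.5), the change in $\mathsf J$ has rank at most $3$ and trace norm at most $C|\epsilon|^{1/2}$. Let $\chi$ be the difference of the two eigenvalue counting functions. Interlacing gives $|\chi|\le3$, and Lidskii's inequality gives $\int|\chi|\le C|\epsilon|^{1/2}$. So $\operatorname{tr}\mathcal V(\mathsf J)$ changes by

$$\Big|\int\mathcal V'\chi\Big|\le C|\epsilon|^\gamma,\qquad\gamma=\frac{s-1}{2s}.\tag{3.3}$$

Let $W_k^{N,\beta}$ be the log density of $(\alpha_1,\dots,\alpha_k)$ under $\Pi_{N,\beta}$, relative to the product law of Theorem 2.4. By (3.3) it satisfies (3.1), and by normalization it vanishes somewhere. The Arzelà–Ascoli theorem gives uniformly convergent subsequences. The claim identifies each limit as the log density $W_k$ for $\Pi$. This proves (3.1), and shows that $W_k^{N,\beta}\to W_k$ uniformly.

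For even $k$, replacing $\alpha_k$ by $-1$ turns $\mathsf J$ into

$$\mathsf J(\alpha_1,\dots,\alpha_{k-1})\oplus\mathsf J(\alpha_{k+1},\dots,\alpha_{2N-1}).$$

By (3.3) this changes the trace by at most $C$. The product law of $\alpha_{k+1},\dots,\alpha_{2N-1}$ is that of Theorem 2.4 with $N-k/2$ in place of $N$. Therefore

$$|W_{k+l}^{N,\beta}(x,u)-W_k^{N,\beta}(x)-W_l^{N-k/2,\beta}(u)|\le C,$$

and (3.2) follows in the limit. □

For $x\in(-1,1)^k$, let $\Pi^x$ be the conditional law of the tail, defined by the densities $\pi_{k+l}(x,\cdot)/\pi_k(x)$. By (3.1), its first coordinate has density between $cq_{k+1}$ and $Cq_{k+1}$. Also,

$$\Pi^x\le\exp\Big(C\sum_j|x_j-x_j'|^\gamma\Big)\Pi^{x'},\qquad c\,\Pi\le\Pi^x\le C\,\Pi\quad(k\text{ even}).\tag{3.4}$$

Thus, after an even number of canonical moments, the Dirichlet process starts afresh up to a bounded density.

For the rest of this section, fix $Q_0\in\mathcal P(\Theta)$ with a positive Hölder continuous density $p$. Write $c_j^0$ and $\alpha_j^0$ for its moments and canonical moments, and put

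$$\Gamma=\prod_j\big(1-(\alpha_j^0)^2\big)>0,\qquad\Pi_k^0=\Pi^{(\alpha_1^0,\dots,\alpha_k^0)},\qquad\|x\|_k=\max_{1\le i\le k}4^{k-i}|x_i| .$$

**Lemma 3.2.** *For $i\le j$, the bound $|\partial c_j/\partial\alpha_i|\le C2^{j-i}$ holds everywhere. There is a $\delta_0>0$ such that, for every $k$, each point of the box $\|c-c^0\|_k\le\delta_0$ is the moment vector of some $\alpha\in(-1,1)^k$. On this box,*

$$|\partial\alpha_j/\partial c_i|\le C2^{j-i}\quad(i\le j\le k),\qquad\|\alpha-\alpha^0\|_k\le C\|c-c^0\|_k .$$

*Proof.* On $|z|=1/2$ the derivative $\partial f_{i-1}/\partial\alpha_i$ is bounded. So (2.3) gives $|\partial\mathcal C/\partial\alpha_i|\le C2^{-i}$ there, and Cauchy's estimate gives the first bound.

By (2.1), $\alpha_j\|\Phi_{j-1}^*\|^2=\langle z\Phi_{j-1},\Phi_{j-1}^*\rangle$ in $L^2(\nu_P)$. Both polynomials are orthogonal to $z,\dots,z^{j-1}$, and their variations lie in the span of these monomials. Hence only the variation of the measure contributes to that of $\alpha_j$. The variation of $\alpha_j$ is the integral, against the variation of $\nu_P$, of the even trigonometric polynomial $z^{-j}\Xi(z)$, where

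$$\Xi=\tfrac12\big(z^2\varphi_{j-1}^2+(\varphi_{j-1}^*)^2\big)-\alpha_jz\varphi_{j-1}\varphi_{j-1}^* .$$

Thus $\partial\alpha_j/\partial c_i$ is twice the coefficient of $z^{j-i}$ in $\Xi$.

Suppose that $\prod_{i\le k}(1-\alpha_i^2)\ge\Gamma/2$. The harmonic function $\log|2\varphi_{j-1}^*|$ is positive on $|z|\le3/4$ and bounded at the origin. By Harnack's inequality, $\Xi$ is bounded on $|z|\le1/2$. This gives the second bound.

Integrate this bound along a segment starting at $c^0$. We obtain the third bound for as long as the product stays above $\Gamma/2$. If $\delta_0$ is small, the third bound in turn keeps the product above $3\Gamma/4$. So the argument continues along the whole segment. □

The next lemma is a form of the Chebyshev–Markov inequalities.

**Lemma 3.3.** *Let $Q_k$ be measures with $\sum_{j\le k}|c_j(Q_k)-c_j^0|=o(1/k)$. Then, uniformly on $\Theta$,*

$$k\,|F_{Q_k}(\theta)-F_{Q_0}(\theta)|\le\pi p(\theta)\sqrt{1-\theta^2}+o(1).$$

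*Proof.* Let $s$ be the periodic function equal to $1/2-\omega/2\pi$ on $(0,2\pi)$. At continuity points,

$$F_{Q_0}(\cos\omega)-F_{Q_k}(\cos\omega)=2\,s*(\nu_{Q_k}-\nu_{Q_0})(\omega).$$

By Vaaler's theorem [18, Theorem 18], there is an odd trigonometric polynomial $s_k$ of degree $k$ with $|s-s_k|\le K_k/(2k+2)$, where $K_k$ is the Fejér kernel of mean one. Hence

$$\pm s*(\nu_{Q_k}-\nu_{Q_0})\le\pm(s_k-s)*\nu_{Q_0}+\frac{K_k*\nu_{Q_0}}{2k+2}+o(1/k).$$

Since $w$ is continuous, $K_k*\nu_{Q_0}\to w$ uniformly. Since $s_k-s$ has mean zero, the first term on the right is at most $Ck^{-1}\int K_k(u)|w(\omega-u)-w(\omega)|\,du=o(1/k)$. □

Coupling quantiles converts such bounds to the Prohorov metric. As $r\to0$,

$$|F_Q-F_{Q_0}|\le rp\ \text{ on }\Theta\quad\Longrightarrow\quad\rho(Q,Q_0)\le(1+o(1))\,r.\tag{3.5}$$

**Definition 3.4.** Random measures $Q_k$, indexed by a sequence $k\to\infty$, are *lattice-like with density $p$* if the following holds whenever $\theta_k\to\theta\in(-1,1)$. Put $d_k=2\pi\sqrt{1-\theta^2}/k$. There are random phases $\xi_k\in[0,1)$ such that, for every continuous $\chi$ of compact support,

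$$\frac1{p(\theta)d_k}\int\chi\Big(\frac{x-\theta_k}{d_k}\Big)dQ_k(x)-\sum_{l\in\mathbb Z}\chi(\xi_k+l)\to0$$

in probability, and $\liminf\Pr(\xi_k\in I)>0$ for every nonempty open interval $I\subset(0,1)$.

**Theorem 3.5.** *Assume (A2). Suppose that $\|\alpha(Q_k)-\alpha^0\|_k$ is bounded by a deterministic sequence tending to zero, and that the law of $\tau^k(Q_k)$ lies between $c\Pi_k^0$ and $C\Pi_k^0$. Then the $Q_k$ are lattice-like with density $p$.*

*Proof.* Write $\theta_k=\cos\omega_k$ and $\theta=\cos\omega$, with angles in $(0,\pi)$. Let $z_k(u)=e^{i(\omega_k+u/k)}$ for $\operatorname{Im}u\ge0$.

We first consider the initial $k$ canonical moments. On an arc about $e^{i\omega}$, the polynomials $\Phi_j^0$ of $Q_0$ are uniformly bounded by Theorem 2.3. By (2.1), on that arc,

$$|\Phi_j-\Phi_j^0|\le2|\Phi_{j-1}-\Phi_{j-1}^0|+C|\alpha_j-\alpha_j^0| .$$

Hence $|\Phi_k-\Phi_k^0|\le C\|\alpha-\alpha^0\|_k\to0$. So $\varphi_k^*(z_k(u))\to1/D(\omega)$, locally uniformly for real $u$, and

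$$\frac{z\varphi_k}{\varphi_k^*}(z_k(u))=e^{i(k+1)\omega_k}\frac{D(\omega)}{\overline{D(\omega)}}\,e^{iu}+o(1).\tag{3.6}$$

The left side and the main term are analytic and bounded by one in the upper half plane. The Poisson formula therefore extends (3.6) to $\operatorname{Im}u>0$.

We next consider the tail. Let $\sum w_i\delta_{x_i}$ be the stick-breaking representation of a draw from $\Pi$, and put $\mathcal S(x)=\sum w_i/(x-x_i)$. Since $\sum Ew_i^{1/2}<\infty$ and $h$ is bounded near $\theta$, the series $\mathcal S(\theta)$ converges almost surely. For complex $x\to\theta$,

$$E|\mathcal S(x)-\mathcal S(\theta)|^{1/2}\le C\int\Big|\frac1{x-t}-\frac1{\theta-t}\Big|^{1/2}h(t)\,dt\to0 .$$

Moreover, $\mathcal S(\theta)=w_1/(\theta-x_1)+(1-w_1)\mathcal S'$, where $(w_1,x_1)$ has a positive density and is independent of $\mathcal S'$. So $\mathcal S(\theta)$ has full support in $\mathbb R$.

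By (2.2), $\mathcal C(e^{it})=-i\sin t\,\mathcal S(\cos t)$. Thus, as $z\to e^{i\omega}$ within the disc, the Schur function of this draw converges in probability. The limit is unimodular and has full support on the circle.

For even $k$, the law of the tail is comparable to $\Pi$ by (3.4). For odd $k$ it is comparable to $q_2\otimes\Pi$, and the one extra Schur step is a homeomorphism of the circle. In either case, for $\operatorname{Im}u>0$, we have $f_k(z_k(u))=f_k(e^{i\omega})+o(1)$ in probability. The unimodular variable $f_k(e^{i\omega})$ falls in any arc of a given length with probability bounded below.

Combining this with (3.6) gives

$$A_k(z_k(u))=e^{i(u+2\pi\xi_k)}+o(1)$$

in probability, with phases $\xi_k$ as required. Extend $2\pi k|\varphi_k|^2\nu_{Q_k}$ periodically and express it in the variable $u$. By (2.4), its Poisson integral in the half plane approaches that of $2\pi\sum_l\delta_{-2\pi(\xi_k+l)}$. Convergence of Poisson integrals of positive measures implies vague convergence. Finally, $|\varphi_k|^2\to1/w(\omega)$ locally and $2w(\omega)/k=p(\theta)d_k$. Passing from angles to their cosines completes the proof. □

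## 4 Limit and Coverage of the Posterior

We now state the condition on the model. It says that the data resolve Chebyshev moments one after another, possibly after a fixed reweighting of the population.

Let $b$ be a positive continuous function on $\Theta$ such that the Chebyshev coefficients of $1/b$ are $O(5^{-j})$. To each $P$ associate

$$Z(P)=\int b\,dP,\qquad Q=\frac{bP}{Z(P)},\qquad\zeta=\frac{Z(P)}{Z(P_0)},\qquad\Delta_j=c_j(Q)-c_j(Q_0).$$

Here $Q_0$ corresponds to $P_0$, and we use the notation of Section 3 for this $Q_0$. Define $g_j\in\mathbb R^n$ by the expansion

$$\Big(\frac{Z(P_0)}{\sigma b(\theta)}\big(y(t_i;\theta)-v(t_i;P_0)\big)\Big)_{i\le n}=\sum_{j\ge0}g_jT_j(\theta),$$

assumed absolutely convergent. Then

$$\vec r(P):=\sigma^{-1}\big(v(t_i;P)-v(t_i;P_0)\big)_{i\le n}=\zeta\sum_{j\ge1}\Delta_jg_j.\tag{4.1}$$

For $j>k$, write $g_j=\sum_{i=1}^kB_{ij}^kg_i+g_j^k$, with $g_j^k$ orthogonal to $g_1,\dots,g_k$. Let $S_k=|g_k^{k-1}|$ be the Gram–Schmidt pivots.

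**(A4)** For some such $b$, there is a sequence $\epsilon_k\to0$ such that, for all large $n$ and $1\le i\le k\le\log n$,

$$S_k>0,\qquad|B_{ij}^k|\le\epsilon_k5^{i-j},\qquad|g_j^k|\le\epsilon_k5^{k-j}S_k\qquad(j>k).$$

For each fixed $k$, the ratio $S_k/\sqrt n$ is eventually bounded away from zero and infinity.

We may assume $\epsilon_k\ge2^{-k}$. Since $S_{k+1}\le\epsilon_kS_k$,

$$S_i\ge c\,16^{k-i}S_k\qquad(i\le k\le\log n).\tag{4.2}$$

The number of resolved moments is

$$m_n=\min\{k:S_{k+1}<1\}.$$

It tends to infinity and is $o(\log n)$.

Every sequence of sample sizes has a subsequence along which some choice $m\in\{m_n-1,m_n\}$ satisfies

$$S_m\to\infty,\qquad S_{m+1}=O(1).\tag{4.3}$$

Indeed, take $m=m_n$ if $S_{m_n}\to\infty$, and $m=m_n-1$ if $S_{m_n}$ is bounded. We work along such a subsequence.

### 4.1 Limit of the Posterior

Define

$$e_k=g_k^{k-1}/S_k,\qquad\ell_k(P)=\langle\vec r(P),e_k\rangle/S_k,\qquad X_k=\langle\vec{\mathcal E},e_k\rangle/\sigma,$$

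$$G_k=\{P:|\ell_i(P)|\le S_i^{-1/2}\text{ for }i\le k\}.$$

The following lemma shows that the prior is nearly flat in the $\ell_i$, uniformly in their number.

**Lemma 4.1.** *Assume (A2)–(A4). There are $k_0$ and $C_1$ such that the following holds for large $n$ and $k_0\le k\le m$, with $\delta=C_1(\epsilon_k+S_m^{-1/2})$.*

1. *On $G_k$ we have $\|\Delta\|_k\le\delta$ and $\zeta=1+O(4^{-k})$.*
2. *The map $P\mapsto(\ell_1,\dots,\ell_k,\tau^k(Q))$ is a bijection from the measures of infinite support in $G_k$ onto $\prod_{i\le k}[-S_i^{-1/2},S_i^{-1/2}]\times(-1,1)^{\mathbb N}$.*
3. *It carries the restriction of $\Pi$ to $(1+O(\delta^\gamma))\,\varpi_k\,d\ell\otimes\Pi_k^0$. The constants $\varpi_k>0$ do not depend on $n$ and satisfy $\varpi_{k+1}\ge c\varpi_k$.*

*Proof.* Write the projection of $\vec r(P)$ onto the span of $g_1,\dots,g_k$ as $\sum x_ig_i$. Computing it in two ways gives

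$$x_i=\ell_i-\sum_{i<l\le k}B_{il}^{l-1}\ell_l,\qquad\Delta_i=\frac{x_i}\zeta-\sum_{j>k}B_{ij}^k\Delta_j.\tag{4.4}$$

The first relation has determinant one. By (A4) and (4.2), the bounds defining $G_k$ give $\|x\|_k\le C\|\ell\|_k\le CS_m^{-1/2}$. We always have $|\Delta_j|\le2$ and $c\le\zeta\le C$. So the right side of the second relation has norm at most $\delta$, if $C_1$ is large.

Choose $k_0$ so that $\delta$ is small. On the box $\|\Delta\|_k\le\delta$ we have $|\Delta_j|\le2\cdot4^{j-k}$ for all $j$. Also,

$$1/\zeta=Z(P_0)\int b^{-1}dQ=1+\sum_j\beta_j\Delta_j,\qquad|\beta_j|\le C5^{-j}.$$

So $\zeta=1+O(4^{-k})$ on this box. This proves part 1.

Fix $x$ and the tail. By Lemma 3.2, every point $(\Delta_1,\dots,\Delta_k)$ of the box then determines a measure $Q$, and

$$|\partial\Delta_j/\partial\Delta_l|\le C(k-l+1)2^{j-l}\le C2^{j-k}3^{k-l}\qquad(l\le k<j).$$

The right side of the second relation in (4.4) maps the box into itself. Its Jacobian matrix $M$ satisfies

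$$|M_{il}|\le C\delta\,4^{i-k}3^{k-l}.$$

It is therefore a contraction in $\|\cdot\|_k$, which proves part 2.

The bound on $M$ is a rank one matrix of trace $O(\delta)$. Hence $|\operatorname{tr}M^s|\le(C\delta)^s$ for all $s\ge1$, and $\det(I-M)=1+O(\delta)$. So

$$\det(\partial\Delta/\partial\ell)=\zeta^{-k}\det(I-M)^{-1}=1+O(\delta).$$

By the quasi-invariance of the Dirichlet process under reweighting [17], the prior law of $Q$ has density proportional to $(\int b^{-1}dQ)^{-\kappa}$ relative to $\Pi$. By Theorem 2.1, the law of its first $k$ moments and its tail is therefore

$$C_b\,\zeta^\kappa\,\pi_k(\alpha)\prod_{i\le k}(1-\alpha_i^2)^{-(k-i)}\,d\Delta\;\Pi^{(\alpha_1,\dots,\alpha_k)}(d\tau),$$

for a constant $C_b$. On the box, $|\alpha_i-\alpha_i^0|\le C\delta4^{i-k}$. By (3.1) and (3.4), replacing $\alpha$ by $\alpha^0$ and $\zeta$ by $1$ costs a factor $1+O(\delta^\gamma)$. This gives part 3 with

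$$\varpi_k=C_b\,\pi_k(\alpha^0)\prod_{i\le k}\big(1-(\alpha_i^0)^2\big)^{-(k-i)}.$$

Finally, $\varpi_{k+1}/\varpi_k\ge c\,q_{k+1}(\alpha_{k+1}^0)\ge c$. □

Define a probability law on tails $\tau=(\tau_1,\tau_2,\dots)$ by

$$\Lambda_n(d\tau)\propto\exp\big(-\tfrac12(X_{m+1}-S_{m+1}\Gamma\tau_1)^2\big)\,\Pi_m^0(d\tau).$$

This is the Dirichlet process conditioned on the first $m$ moments of $Q_0$, and then updated by one noisy observation of the next canonical moment.

**Theorem 4.2.** *Assume (A1)–(A4), let $m$ satisfy (4.3), and let $P_n$ be any least squares estimate. Then the total variation distance between the posterior law of*

$$\Big(\big(S_k[\ell_k(P)-\ell_k(P_n)]\big)_{k\le m},\ \tau^m(Q)\Big)$$

*and $N(0,I_m)\otimes\Lambda_n$ tends to zero in probability. These coordinates determine $P$ on a set whose posterior mass tends to one. Moreover, $\sum_{k\le m}(S_k\ell_k(P_n)-X_k)^2\to0$ in probability.*

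*Proof.* Let $\mathcal L_k=\exp(-\frac12(X_k-S_k\ell_k)^2)$. The part of $\vec r(P)$ orthogonal to $e_1,\dots,e_{m+1}$ is $\zeta\sum_{j>m+1}\Delta_jg_j^{m+1}$. By (A1), (A4) and (4.3),

$$E\sum_{j>m+1}|\langle\vec{\mathcal E},g_j^{m+1}\rangle|\le\sigma\sum_{j>m+1}|g_j^{m+1}|\to0 .$$

Hence, up to a factor free of $P$,

$$\exp(-J_n(P)/2\sigma^2)=(1+o(1))\prod_{k\le m+1}\mathcal L_k,\tag{4.5}$$

uniformly in $P$, in probability. Each $X_k$ has mean zero and variance one. By Chebyshev's inequality and (4.2), with probability tending to one,

$$|X_k|\le\tfrac12S_k^{1/2}\qquad\text{for all }k\le m.\tag{4.6}$$

Call a deterministic sequence of data *regular* if (4.5) and (4.6) hold and $X_{m+1}$ is bounded. Any events with probabilities bounded away from zero contain a regular sequence. So it suffices to prove each convergence statement along regular sequences.

Put $E_k=\varpi_k\prod_{i\le k}(\sqrt{2\pi}/S_i)$. By Lemma 4.1,

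$$\int_{G_k}\prod_{i\le k}\mathcal L_i\,d\Pi\le CE_k\qquad(k_0\le k\le m).$$

For $k=m$ the integral is $(1+o(1))E_m$. Indeed, by (4.6) the normal mass outside the box is at most $2\sum_{k\le m}e^{-S_k/8}\to0$.

On $G_m$, relation (4.4) with $k=m+1$ gives $\ell_{m+1}=\Delta_{m+1}+o(1)$. By Lemma 3.2, replacing $\alpha_1,\dots,\alpha_m$ by their true values changes $c_{m+1}$ by $o(1)$. Theorem 2.1 and $\alpha_{m+1}^0\to0$ now give

$$\ell_{m+1}=\Gamma\tau_1+o(1)\qquad\text{uniformly on }G_m.\tag{4.7}$$

In particular $\mathcal L_{m+1}\ge c$ on $G_m$. So the integral of the product in (4.5) is at least $cE_m$.

We split the complement of $G_m$ according to the first bound that fails. On $G_{k-1}\setminus G_k$ we have $\mathcal L_k\le e^{-S_k/8}$, and all later factors are at most one. For $k_0<k\le m$, it follows that

$$\Pi_n(G_{k-1}\setminus G_k)\le Ce^{-S_k/8}\frac{E_{k-1}}{E_m}\le Ce^{-S_k/8}\prod_{i=k}^m(CS_i)\le\exp\big(C\log^2S_k-S_k/8\big).$$

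The last step uses (4.2), which gives $S_i\le CS_k$ and $m-k+1\le C\log S_k$. Outside $G_{k_0}$ the product in (4.5) is at most $e^{-c\sqrt n}$, while $E_m\ge e^{-C\log^2n}$. Summing these bounds,

$$\Pi_n(G_k^c)\le Ce^{-cS_k}+e^{-c\sqrt n}\qquad(k_0\le k\le m).\tag{4.8}$$

Thus $\Pi_n(G_m)\to1$. By Lemma 4.1, (4.5) and (4.7), the posterior law of $((S_k\ell_k-X_k)_{k\le m},\tau)$ is within $o(1)$ of $N(0,I_m)\otimes\Lambda_n$ in total variation.

It remains to identify the center. By Lemma 4.1 there are measures with $S_k\ell_k=X_k$ for all $k\le m$ and with any prescribed tail. Comparing $P_n$ with one of them in (4.5) gives $\sum_{k\le m}(S_k\ell_k(P_n)-X_k)^2=O(1)$. Hence $P_n\in G_m$.

The measures $(1-\eta)P_n+\eta P_0$ lie in the convex set $G_m$ and have infinite support. Applying (4.7) to them gives $|\ell_{m+1}(P_n)|\le\Gamma+o(1)$. We can therefore choose the competitor's $\tau_1$ so that its $\ell_{m+1}$ equals $\ell_{m+1}(P_n)+o(1)$. The comparison now shows that the sum is $o(1)$. A shift of length $o(1)$ changes $N(0,I_m)$ by $o(1)$ in total variation. □

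### 4.2 Coverage of Credible Balls

Let $\bar P_n$ be the posterior mean, and fix a level $\lambda\in(0,1)$. Let $R_n$ be the smallest radius with

$$\Pi_n\big(\rho(P,\bar P_n)\le R_n\big)\ge\lambda .$$

**Theorem 4.3.** *Assume (A1)–(A4). Along every regular sequence of data, posterior draws are lattice-like with density $p_0$ and index $k=m$. Along the full sequence of sample sizes, for every $\eta>0$:*

1. *$\Pi_n(|m_n\rho(P,P_0)-\pi|>\eta)\to0$ in probability;*
2. *with probability tending to one, $m_n\rho(P_n,P_0)\le\pi+\eta$ and $\pi-\eta\le m_nR_n\le2\pi+\eta$;*
3. *$\Pr\big(\rho(\bar P_n,P_0)\le R_n\big)\to1$.*

*Proof.* We may again work along a regular sequence. Up to $o(1)$ in total variation, the posterior is a law on $G_m$ whose tail has law $\Lambda_n$. This tail law lies between $c\Pi_m^0$ and $C\Pi_m^0$. By Lemmas 3.2 and 4.1, Theorem 3.5 applies to $Q$. Since $P=Z(P)Q/b$ and $\zeta\to1$, the first assertion follows.

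*Upper bounds.* Let $k=m-\lceil\sqrt m\rceil$. By (4.2) and (4.8), $\Pi_n(G_k^c)=o(1/m)$. We have

$$c_j(P)-c_j(P_0)=Z(P)\int b^{-1}\big(T_j-c_j(P_0)\big)\,d(Q-Q_0).$$

Expand $1/b$ and use $2T_jT_l=T_{j+l}+T_{|j-l|}$. On $G_k$ this bounds the right side by $C4^{j-k}$. Lemma 3.3, applied to $P_0$ with degree $k-\lceil\sqrt m\rceil$, gives

$$m|F_P-F_{P_0}|(\theta)\le\pi p_0(\theta)\sqrt{1-\theta^2}+o(1),\tag{4.9}$$

uniformly in $\theta\in\Theta$ and $P\in G_k$. By (3.5), $m\rho(P,P_0)\le\pi+o(1)$ on $G_k$. This applies in particular to $P_n$.

The posterior mean is strictly closer. We claim that

$$\limsup m\rho(\bar P_n,P_0)<\pi.\tag{4.10}$$

By (3.5) and compactness, it suffices to show that

$$\limsup m|F_{\bar P_n}-F_{P_0}|(\theta_n)<\pi p_0(\theta)$$

whenever $\theta_n\to\theta$ along a subsequence. Since $\Pi_n(G_k^c)=o(1/m)$, the bound (4.9) also holds for $\bar P_n$. This settles the case $\theta\ne0$.

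For $\theta=0$, the limiting lattice has atoms of mass $2\pi p_0(0)/m$, which is twice the bound in (4.9). So $m(F_P-F_{P_0})$ must rise from $-\pi p_0(0)$ to $\pi p_0(0)$ at each lattice point, and fall linearly between lattice points. On the event that the phase $\xi$ lies in $(1/4,3/4)$, this gives

$$m(F_P-F_{P_0})(\theta_n)=\pi p_0(0)(2\xi-1)+o(1)$$

in posterior probability. Its absolute value is asymptotically at most half the bound in (4.9). The event has posterior probability bounded below. Averaging over the posterior proves (4.10).

*Lower bounds.* Fix $\eta\in(0,1)$, and let $P'$ be either $P_0$ or $\bar P_n$. There is a $c_\eta>0$ such that, for large $n$,

$$P'([\theta,\theta+\eta/m])\ge c_\eta/m\qquad(|\theta|\le1/2).\tag{4.11}$$

This is clear for $P_0$. For $\bar P_n$, take a convergent subsequence of nearly minimizing points $\theta_n$. With posterior probability bounded below, a lattice point lies in the middle third of the interval, and (4.11) follows.

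Fix an integer $L>\pi/c_\eta$. Near $\theta=0$, the lattice of a posterior draw has spacing $2\pi/m$. Let $A$ be the union of the intervals of length $\eta/m$ centered in $L$ consecutive gaps next to the origin. With $r=(\pi-\eta)/m$,

$$P'(A)\ge Lc_\eta/m>\pi/m,\qquad P(A^r)=o(1/m),$$

the latter in posterior probability. Hence $\rho(P,P')\ge r$ with posterior probability tending to one.

Taking $P'=P_0$ completes part 1. Taking $P'=\bar P_n$ gives $\liminf mR_n\ge\pi$, and the triangle inequality gives $\limsup mR_n\le2\pi$. This proves part 2. Part 3 follows from $\liminf mR_n\ge\pi$ and (4.10). □

For normal errors, no confidence procedure that is valid uniformly over $\mathcal P(\Theta)$, at a level $\lambda>1/2$, has diameter of smaller order at $P_0$. To see this, set $\ell_1=\dots=\ell_m=0$ and draw the tail from $\Pi_m^0$ conditioned on $|\tau_1|\le\eta$. The proof of part 1 applies to this law, and (4.7) gives $|\vec r(P)|\le C\eta+o(1)$. Letting $\eta\to0$ slowly gives measures at distance $(\pi+o(1))/m_n$ from $P_0$ whose data distributions merge with that of $P_0$ in total variation. The confidence set contains both measures with probability at least $2\lambda-1-o(1)$.

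## 5 Exponential Models

Consider

$$y(t;\theta)=A(t)e^{t\theta},\qquad0\le t\le2R,\tag{5.1}$$

where $A$ is known, positive and continuous. After rescaling, this is the equation $\dot y=qy$ with $q$ distributed over any compact interval. After the time change $t\mapsto1-e^{-rt}$, it is also the Gompertz equation $\dot y=ry(\theta-\log y)$ with a distributed carrying capacity.

**Theorem 5.1.** *Suppose that the empirical distribution function of $t_1,\dots,t_n$ is uniformly within $Cn^{-c}$ of that of a probability measure $\mu\ge c\,dt$ on $[0,2R]$. Then the model (5.1) satisfies (A4) with $b(\theta)=e^{R\theta}$ and $\epsilon_k=Ck^{-1/2}$, and*

$$m_n\sim\frac{\log n}{2\log\log n}.$$

Equally spaced times satisfy the hypothesis.

*Proof.* Write $t=R(1+s)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the arcsine law on $[-1,1]$, and let $\|\cdot\|_{(n)}$ be the root mean square over the design. We identify functions with their coefficients in the orthonormal basis $u_0=1$, $u_j=\sqrt2T_j$. Let $K$ be the operator with kernel $e^{Rs\theta}$. It is injective, and $\|Ku_j\|_\infty\le C(R/2)^j/j!$.

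*Diagonalization.* In the variable $\omega=\arccos\theta$, the operator $K$ commutes with $-d^2/d\omega^2-R^2\cos^2\omega$ on even periodic functions. This is Whittaker's integral equation for Mathieu functions [19, Chapter 19], and is checked by differentiating the kernel. The differential operator has simple eigenvalues $l^2+O(1)$. Its orthonormal eigenfunctions $\psi_l=\sum_j\Psi_{lj}u_j$ therefore satisfy $K\psi_l=\lambda_l\psi_l$ with $\lambda_l\ne0$.

The differential equation gives

$$|j^2-l^2|\,|\Psi_{lj}|\le C\max_{|i-j|\le2}|\Psi_{li}| .$$

So $M_r=\sup_{|j-l|\ge r}|\Psi_{lj}|$ satisfies $M_r\le CM_{r-2}/(r(l+1))$ for $r\ge1$. Iterating, and using the normalization with a suitable sign,

$$|\Psi_{lj}-\delta_{lj}|\le\frac{C\,10^{-|l-j|}}{1+\max(l,j)}.\tag{5.2}$$

In particular the $\psi_l$ are uniformly bounded.

Differentiating $K\psi_l=\lambda_l\psi_l$ and pairing with $\psi_{l-1}$ gives

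$$\lambda_l\langle\psi_l',\psi_{l-1}\rangle=R\lambda_{l-1}\langle\theta\psi_l,\psi_{l-1}\rangle .$$

By (5.2), these inner products are $2l+O(1)$ and $1/2+O(1/l)$. Hence

$$\frac{\lambda_l}{\lambda_{l-1}}=\frac R{4l}\big(1+O(1/l)\big),\qquad|\lambda_l|=l^{O(1)}\frac{(R/4)^l}{l!}.\tag{5.3}$$

*Two estimates for $K$.* Let $k\le\log n$ exceed a large constant, and put $N(x)=\sup_j5^{k-j}|x_j|$. By (5.2), the orthogonal matrix $\Psi$ and its transpose are bounded in this norm. Their blocks linking indices at most $k$ to indices above $k$ have norm $O(1/k)$. The section $\Psi_k$ on indices $0,\dots,k$ thus satisfies $\Psi_k^T\Psi_k=I+O(k^{-2})$, and has a bounded inverse. For finitely supported $x$,

$$Kx=\sum_{l\le k}\lambda_l(\Psi x)_l\psi_l+O\big(|\lambda_{k+1}|N(x)\big)\quad\text{uniformly on }[-1,1].\tag{5.4}$$

Every polynomial $p$ of degree at most $k$ satisfies $\|p\|_{(n)}^2\ge c\|p\|^2/k$. Indeed, $\|p\|_\infty^2\le(2k+1)\|p\|^2$, so half of $\|p\|^2$ comes from the set where $\sqrt{1-s^2}\ge c/k$. This proves the inequality for $\mu$. The total variation of $p^2$ is at most $Ck^2\|p\|^2$, so replacing $\mu$ by the design has a negligible effect.

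Let $x$ be supported in $\{0,\dots,k\}$, and let $\mathsf p$ be the sum in (5.4). Then $\|\mathsf p\|\ge c|\lambda_k|N(x)$, by (5.3) and the bound on $\Psi_k^{-1}$. By (5.2), $\mathsf p$ is uniformly within $C\|\mathsf p\|/k$ of a polynomial of degree $k$. Therefore

$$\|Kx\|_{(n)}\ge ck^{-1/2}|\lambda_k|N(x).\tag{5.5}$$

For $j>k$, let $x'=\Psi_k^{-1}(\Psi_{lj})_{l\le k}$. The first $k+1$ coordinates of $\Psi(u_j-x')$ vanish. So, by (5.4),

$$N(x')\le C5^{k-j}/k,\qquad\|K(u_j-x')\|_\infty\le C5^{k-j}|\lambda_{k+1}|.\tag{5.6}$$

*The constraint of total mass one.* Let $z_j=\int bu_j\,dP_0$, so that $Kz(s)=v(t;P_0)/A(t)$ and $Kz(-1)=1$. Define

$$\tilde Kx=Kx-(Kx)(-1)\,Kz .$$

Then $\tilde Kz=0$. For $j\ge1$, the vector $g_j$ is a fixed multiple of the values of $A\tilde Ku_j$ on the design. We show that (5.5) and (5.6) hold for $\tilde K$, with vectors supported in $\{1,\dots,k\}$.

Split $z=z'+z''$ into its coordinates up to $k$ and above $k$. Since $|z_j|\le\sqrt2z_0$, we have $N(z')=5^kz_0$. By (5.3), $\|Kz''\|_\infty\le C3^k|\lambda_{k+1}|$.

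Let $x$ be supported in $\{1,\dots,k\}$, and put $\chi=Kx(-1)$ and $\hat x=x-\chi z'$. The zeroth coordinate shows that $N(\hat x)\ge5^kz_0|\chi|$. Hence $N(x)\le2N(\hat x)$, and

$$\tilde Kx=K\hat x-\chi Kz''=K\hat x+O\big(|\lambda_{k+1}|N(\hat x)\big).$$

This gives (5.5) for $\tilde K$.

For (5.6), replace $x'$ by $x'-(x_0'/z_0)z'$. The zeroth coordinate becomes zero and the norm at most doubles. The image under $\tilde K$ changes by $(x_0'/z_0)\tilde Kz''$, which is $O(|\lambda_{k+1}|N(x'))$.

*Conclusion.* Estimate (5.5) gives $S_k\ge c\sqrt n\,k^{-1/2}|\lambda_k|$, and (5.6) gives $|g_j^k|\le C\sqrt n\,5^{k-j}|\lambda_{k+1}|$. Project the residual in (5.6) onto the span of $g_1,\dots,g_k$ and apply (5.5). This gives $N(B_{\cdot j}^k-x')\le Ck^{-1/2}5^{k-j}$. So the bounds in (A4) hold for large $k$.

Estimate (5.5) also shows that the Gram matrix of any fixed number of the $g_j/\sqrt n$ is uniformly nonsingular. This gives (A4) for the remaining $k$. Finally, $\log S_k=\frac12\log n-(1+o(1))k\log k$, which determines $m_n$. □

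For these models, under (A1)–(A3), the Prohorov error of a posterior draw is therefore $(2\pi+o(1))\log\log n/\log n$. The constant does not depend on $P_0$, $H$, $\kappa$, $\sigma$ or $R$.

## 6 Extension to Another Observation Model

Suppose now that $n$ individuals are sampled, and that each parameter is observed with standard normal error. The data $Y_1,\dots,Y_n$ are then independent with density $\mathsf f_0=\mathsf f_{P_0}$, where $\mathsf f_P(x)=\int\phi(x-\theta)\,dP(\theta)$. With the prior $\Pi$, this is the usual Dirichlet process mixture of normals. The minimax rate in the Wasserstein metric $\mathcal W_1$ is of order $\log\log n/\log n$ [20]. We find the exact error of the posterior.

**Theorem 6.1.** *Assume (A2) and (A3), and let $m=\log n/\log\log n$. There are sets of posterior mass tending to one in probability on which, uniformly,*

$$m\,\rho(P,P_0)\to\pi,\qquad m\,\mathcal W_1(P,P_0)\to\frac\pi2\int\sqrt{1-\theta^2}\,dP_0(\theta).$$

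*On these sets, $P$ is within Prohorov distance $m^{-2}$ of a measure with $(1/2+o(1))m$ atoms. The locations of these atoms, counted with equal weights, converge to the arcsine law.*

*Proof.* Let $\mu_j(P)=\int\theta^jdP$, and let $\mathrm{He}_j$ be the Hermite polynomials. For every $r>0$,

$$\mathsf f_P=\phi\sum_j\mu_j\frac{\mathrm{He}_j}{j!},\qquad\frac{|\mathrm{He}_j(x)|}{j!}\le r^{-j}e^{r|x|+r^2/2},\qquad e^{-|x|-1/2}\le\frac{\mathsf f_P(x)}{\phi(x)}\le e^{|x|}.\tag{6.1}$$

*The low moments.* Taking $r=8$ and using Lemma 3.2,

$$\frac{|\mathsf f_P-\mathsf f_{P'}|}{\min(\mathsf f_P,\mathsf f_{P'})}(x)\le Ce^{9|x|}\sum_i8^{-i}|\alpha_i(P)-\alpha_i(P')| .$$

So the Hellinger entropy at radius $1/n$ is $O(\log^2n)$. By Theorem 3.1, the set where $|\alpha_i(P)-\alpha_i(P_0)|\le1/n$ for $i\le\log n$ has prior mass at least $e^{-C\log^2n}$. On this set, the first two moments of $\log(\mathsf f_0/\mathsf f_P)$ under $\mathsf f_0$ are $O(1/n)$.

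These are the entropy and prior mass conditions of [9, Theorem 2.1]. The posterior therefore concentrates on a Hellinger ball about $\mathsf f_0$ of radius $\varepsilon=C\log n/\sqrt n$, as in [10]. Since $\mu_j(P)=\int\mathrm{He}_j\mathsf f_P$, the Cauchy–Schwarz inequality and (6.1) with $r=\sqrt j$ give, on this ball,

$$|\mu_j(P)-\mu_j(P_0)|\le(Cj)^{j/2}\varepsilon.\tag{6.2}$$

Fix $\eta\in(0,1)$, and let $k$ be the least even integer above $(1+\eta)m$. Let $\mathcal A$ be the set where (6.2) holds for $j\le k$. Note that $m^m=n^{1+o(1)}$. So on $\mathcal A$,

$$|c_j(P)-c_j(P_0)|\le n^{-\eta/2+o(1)}\qquad(j\le(1-\eta)m).\tag{6.3}$$

*The tail.* With probability tending to one, all $|Y_i|\le2\sqrt{\log n}$. Take $r=\sqrt m$ in (6.1). Let $P,P'\in\mathcal A$ share their first $k$ moments. At the data points,

$$|\mathsf f_{P'}/\mathsf f_0-1|\le n^{-1/2+o(1)},\qquad|\mathsf f_P-\mathsf f_{P'}|/\mathsf f_0\le n^{-(1+\eta)/2+o(1)}.$$

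Using $\log u\le u-1$, we obtain

$$\sum_i\log\frac{\mathsf f_P}{\mathsf f_{P'}}(Y_i)\le2\sum_{j>k}\Big|\sum_i\frac{\phi\,\mathrm{He}_j}{j!\,\mathsf f_0}(Y_i)\Big|+n^{-\eta/2+o(1)}.$$

The $j$th inner sum has mean zero and variance at most $nm^{-j}e^{Cm}$. So the right side, which is free of $P$ and $P'$, tends to zero in probability. By (3.4), with probability tending to one, the posterior law of $\tau^k(P)$ given $\mathcal A$ is at most $C\Pi$.

*Few atoms.* Let $L=\lceil\sqrt m\rceil$. Under $\Pi$, the mass beyond the first $L$ sticks has mean $(\kappa/(1+\kappa))^L$. So, with posterior probability tending to one, the tail is within $e^{-c\sqrt m}$ in total variation of a measure with $L$ atoms in $(-1,1)$. Append the canonical moments of that measure to $\alpha_1(P),\dots,\alpha_k(P)$. The result is a measure $\tilde P$ with $k/2+L$ atoms.

Apply (2.2) and (2.3) on the circle $|z|=1-m^{-5}$. By Cauchy's estimate, the Chebyshev moments of $P$ and $\tilde P$ up to order $m^5$ differ by at most $m^Ce^{-c\sqrt m}$. Jackson's theorem gives $\mathcal W_1(P,\tilde P)\le Cm^{-5}$. Since $\rho^2\le\mathcal W_1$, we get $\rho(P,\tilde P)\le m^{-2}$.

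*Counting gaps.* Now let $\eta\to0$ slowly. The measure $\tilde P$ has $(1/2+o(1))m$ atoms and satisfies (6.3). By Lemma 3.3 it obeys the bound (4.9). Thus $m\rho(\tilde P,P_0)\le\pi+o(1)$. Moreover, every gap between its atoms near $\theta$ has length at most $d(\theta)+o(1/m)$, where $d(\theta)=2\pi\sqrt{1-\theta^2}/m$.

Each fixed interval $I$ therefore contains at least $\int_Id\theta/d(\theta)-o(m)$ atoms. But $\int_\Theta d\theta/d(\theta)=m/2$, so equality holds up to $o(m)$ for every $I$. This is the arcsine law. It also shows that, in a compact subinterval of $(-1,1)$, all but $o(m)$ gaps have length $(1+o(1))d(\theta)$.

Across such a gap, (4.9) forces $F_{\tilde P}-F_{P_0}$ to fall from $p_0d/2$ to $-p_0d/2$, linearly up to $o(1/m)$. Its mean absolute value on the gap is $p_0d/4+o(1/m)$. Elsewhere it is $O(1/m)$. Integrating gives the Wasserstein limit.

Finally, fix a small $\eta'>0$. At least $cm$ gaps near the origin are longer than $2(\pi-\eta')/m$. Their central intervals of length $\eta'/m$ have total $P_0$-mass bounded below. These intervals lie at distance more than $(\pi-2\eta')/m$ from the support of $\tilde P$. Hence $\liminf m\rho(\tilde P,P_0)\ge\pi$. □

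## 7 Concluding Remarks

Under (A1)–(A4), the two questions taken from [5] have a common answer. Bayesian and least squares estimation agree on the coordinates that the data resolve, and beyond those coordinates the Dirichlet process starts afresh. Posterior draws consequently collapse onto a local lattice with a random phase. Averaging over that phase brings the posterior mean strictly closer to the truth than it is to a typical draw. This is why credible balls cover without inflation.

The results have several limits. Coverage is proved for each fixed $P_0$ satisfying (A3), and not uniformly over $\mathcal P(\Theta)$. Since the coverage tends to one, the balls are conservative. Additional smoothness of $p_0$ does not reduce the order of their radius. Assumption (A4) excludes models whose pivots decay only geometrically, and canonical moments restrict the method to a scalar parameter. For normal mixtures we have proved the exact contraction constants, but neither the total variation limit nor coverage.
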